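# Exact Sliced Distribution Matching by Short Trajectories, with Applications to Ergodic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced ergodic control compares the cumulative distribution functions (CDFs) of a trajectory and a target along $H$ sampled directions. We ask whether a path of finite length can make this loss exactly zero for a whole interval of thresholds, and how long the path must be. For Gaussian mixture targets in any fixed dimension $n\ge2$, we show that it can. With high probability over the directions, length $H(\log H)^{5n}$ suffices inside a fixed ball. If the interval is wide enough, length of order $H/\log H$ is necessary there. We also show that the smallest sliced distance, averaged over all directions, that length $L$ can achieve has exact order $L^{-n/(n-1)}$. Our zero-loss trajectory attains this rate up to logarithms.

## I. Introduction

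In ergodic control, one designs a trajectory whose time average resembles a target distribution [2]. Tzikas et al. [1] measure the resemblance by drawing $H$ random directions and comparing projected CDFs at $n_{\rm values}$ thresholds per direction. Their experiment uses a Gaussian mixture target and thresholds between its 0.5th and 99.5th percentiles. Gradient descent brings the loss close to zero.

A path of finite length is singular with respect to the target, so its distance averaged over all directions is positive. For a fixed draw of directions, the situation is less clear. As $n_{\rm values}$ grows, zero loss imposes a continuum of constraints, and one might expect the required length to diverge.

*We prove that one polygonal path of length at most $H(\log H)^{5n}$, traversed at a suitable speed, reproduces all $H$ projected CDFs exactly on any prescribed bounded interval. In a bounded workspace this length is optimal up to logarithms. The cost of zero loss is therefore nearly linear in the number of directions in every dimension, and it does not depend on the number of thresholds.* Some bound on the thresholds is unavoidable, because the target has unbounded support.

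Fitting the sampled directions exactly could harm performance on the others. *We determine the optimal rate for the distance over all directions and show that the same trajectory attains it up to logarithms.*

Section II reviews related results, and Section III formulates the problem. Section IV develops estimates for the dual problem, which Section V uses to construct the trajectory. Section VI proves the lower bound on length. Section VII treats the distance over all directions.

## II. Prior Work on Curves and Projections

The Richter–Tchakaloff theorem [7] matches $m$ constraints with $m+1$ atoms. In a bounded set, these can be joined by a tour of length $O(m^{1-1/n})$ [3]. Here $m=Hn_{\rm values}$, so this bound diverges as the thresholds are refined. *Our bound holds for all thresholds at once.*

The closest exactness results concern design curves, which integrate polynomials of degree $t$ [4], [5]. Ehler [6] recently proved that their optimal length on a closed $n$-manifold has order $t^{n-1}$. Those curves have constant speed, whereas we allow variable speed, as in [5]. *Design curves are exact on a finite-dimensional space. Ours are exact on an infinite-dimensional space containing arbitrarily high frequencies.*

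Finitely many random projections determine a discrete measure [9], but not a density. Logan [10] showed that $H$ planar projections essentially determine frequencies up to order $H$, and our lower bound follows that principle.

For smooth targets, curves achieve the optimal rate $L^{-s/(n-1)}$ in Sobolev discrepancies of order $s$ [3]. The usual ergodic metric [2] has $s=(n+1)/2$. Sliced $L^1$ distances can be smaller because a planar oscillation is visible from few directions [11]–[13]. For compactly supported measures and $n\ge3$, the inequality $W_1\le C\,SW_1^{1/n}$ of [12] implies the sliced Wasserstein analogue of the lower bound in Section VII. We give a direct proof that uses only a bounded range of thresholds.

Our construction borrows several tools: duality for positive quadrature [8], difference operators that isolate a ridge function [14], sampling on parallel lines [15], logarithmically many lattices to avoid aliasing [16], and Ingham's cutoff functions [17].

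## III. The Exact Matching Problem

Throughout, $n\ge2$ and $\mu$ is a finite mixture of nondegenerate Gaussians on $\mathbb R^n$, with density $p$. For a measure $\sigma$ and a unit vector $q$, let $F_\sigma^q(t)=\sigma\{x:q\cdot x\le t\}$. After rescaling space, we may assume that all thresholds lie in $(-1,1)$.

We write $B_r$ for the closed ball of radius $r$ about the origin, $\hat u(\zeta)=\int u(x)e^{-i\zeta\cdot x}dx$, and $u_r$ for the dilation of $u$ by $r$ that preserves its integral. The expectation $\mathbb E_q$ is uniform on the sphere. Constants $c,C>0$ depend only on $n$ and $\mu$ unless stated otherwise. We put $\ell=\log H$ and assume that $H$ is large in terms of $n$ and $\mu$.

**Definition 1 (Matching trajectory).** A trajectory is a Lipschitz map $\gamma:[0,1]\to\mathbb R^n$. Its length is $\int_0^1|\dot\gamma|$, and its occupation measure $\nu_\gamma$ is the law of $\gamma(s)$ for uniform $s$. It *matches* $\mu$ along $q_1,\dots,q_H$ if
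$$F_{\nu_\gamma}^{q_j}(t)=F_\mu^{q_j}(t)\qquad\text{for all } j \text{ and all } |t|<1 .$$

**Definition 2 (Regular directions).** Put $\delta(q,q')=\sqrt{1-(q\cdot q')^2}$ and $\alpha=H^{-1/(n-1)}$. Unit vectors $q_1,\dots,q_H$ are *regular* if

1. $\delta(q_i,q_j)\ge H^{-4}$ whenever $i\ne j$;
2. each set $N_j=\{i\ne j:\delta(q_i,q_j)\le\alpha\}$ has at most $\ell$ elements.

Independent uniform directions are regular with probability $1-O(H^{-2})$. Indeed, union bounds give failure probabilities at most $CH^{-2}$ and $H(C/\ell)^\ell$ for the two conditions.

We need cutoffs whose Fourier transforms decay almost exponentially. The function $\omega(r)=r/\log^2(e^2+r)$ is increasing and subadditive on $[0,\infty)$. Let $\mathcal D$ be the class of smooth compactly supported $u$ such that $\hat u(\zeta)e^{A\omega(|\zeta|)}$ is bounded for every $A$. This class is preserved by affine changes of variables, marginalization, multiplication by Gaussians, and convolution with compactly supported measures.

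Fix a radial probability density $\psi\in\mathcal D$ supported in $B_1$, with $0\le\hat\psi\le1$. To obtain one, convolve the uniform laws on balls of radii $c/(k\log^{3/2}(k+1))$, $k\ge1$, and convolve the result with itself. For large $|\zeta|$, at least $c|\zeta|/\log^{3/2}|\zeta|$ of the Fourier factors have modulus at most $1/2$, which gives the required decay. Let $g$ be the one-dimensional marginal of $\psi$, so that $\hat\psi(\zeta)=\hat g(|\zeta|)$.

**Lemma 1 (Compact substitute for the target).** There is a probability density $\rho\in\mathcal D$, positive on $B_5$, with $F_\rho^q(t)=F_\mu^q(t)$ for all $q$ and all $|t|\le1$.

*Proof.* By mixing and affine changes of variables, it suffices to treat the standard Gaussian density $\varphi$, with both radii $1$ and $5$ replaced by an arbitrary $a>0$. By marginalization, we may assume that $n=2k+1\ge3$.

Take a radial $\chi\in\mathcal D$ with $0\le\chi\le1$ and $\chi=1$ on $B_{a+1}$. Then $(1-\chi)\varphi$ is a mixture of the uniform laws $\sigma_r$ on spheres of radii $r\ge a+1$, with a nonzero atomless mixing measure $m$. For $|t|\le a+1$, every projection of $\sigma_r$ has CDF
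$$\pi_r(t)=\tfrac12+c_k\int_0^{t/r}(1-s^2)^{k-1}ds .$$
This polynomial belongs to $V=\operatorname{span}(1,t,t^3,\dots,t^{2k-1})$.

A nonzero linear functional on $V$, applied to $\pi_r$, gives a nonzero polynomial in $1/r$. If it is nonnegative on all these $\pi_r$, it is therefore strictly positive on $\bar\pi=\int\pi_r\,dm(r)$. Hence $\bar\pi$ is interior to the convex cone that they generate.

Convolution with $g_s$ maps $V$ to itself and tends to the identity as $s\to0$. For small $s\le1$, we thus have $\bar\pi=g_s*\sum_i w_i\pi_{r_i}$ for a finite sum with $w_i\ge0$. The function
$$\rho=\chi\varphi+\psi_s*\sum_iw_i\sigma_{r_i}$$
is nonnegative, lies in $\mathcal D$, is positive on $B_a$, and has the required CDFs for $|t|\le a$. Evaluating them at $t=0$ shows that its mass is one. ∎

We fix $\rho$ and a radius $R\ge2\sqrt n+4$ with $\operatorname{supp}\rho\subset B_R$.

## IV. Sums of Ridge Functions

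In this section and the next, the directions are regular.

**Definition 3 (Ridge sum).** A ridge sum is a real function
$$\Phi(x)=a_0+\sum_{j=1}^Hf_j(q_j\cdot x),$$
where each $f_j$ is smooth, vanishes on $(-\infty,-1]$, and equals a constant $a_j$ on $[1,\infty)$. We write $G_j=\widehat{f_j'}$ and $I=\int\Phi\rho=\int\Phi\,d\mu$.

A measure that integrates every ridge sum correctly has the CDFs required by Definition 1. By duality, we seek a short union of segments $\Gamma$ such that $\Phi\ge0$ on $\Gamma$ forces $I\ge0$. We first recover the individual $f_j$ from $\Phi$. Set
$$d=\lceil6\ell^2/\alpha\rceil,\qquad Q=2e^{8\ell^2}.$$

**Lemma 2 (Interpolation).** There are homogeneous polynomials $P_j$ of degree $2d$ with $P_j(q_i)=\mathbf 1(i=j)$ and $|P_j|\le Q$ on the unit sphere.

*Proof.* Let $m=\lceil5\ell^2/\alpha\rceil$, and let $\mathcal T$ be the Chebyshev polynomial of degree $2m$. On the sphere, define
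$$p_j(u)=\frac{\mathcal T\big(q_j\cdot u/\sqrt{1-\alpha^2}\big)}{\mathcal T\big(1/\sqrt{1-\alpha^2}\big)}\prod_{i\in N_j}\frac{1-(q_i\cdot u)^2}{1-(q_i\cdot q_j)^2}.$$
Then $|p_j|\le e^{8\ell^2}$, $p_j(q_j)=1$, and $p_j(q_i)=0$ for $i\in N_j$. The first denominator equals $\cosh(2m\operatorname{artanh}\alpha)\ge e^{2m\alpha}/2$. For the remaining indices $i$, it follows that $|p_j(q_i)|\le2e^{-2\ell^2}\le1/(2H)$.

The matrix $(p_j(q_i))$ therefore has an inverse whose absolute row sums are at most $2$. Apply this inverse to $(p_j)$. The resulting polynomials are even and have degree at most $2d$, so they can be homogenized using powers of $|u|^2$. ∎

**Lemma 3 (Probes).** Let $\kappa(\lambda)=(1-\hat g(\lambda/d))^d$. For every $j$ and $\lambda\ne0$, there is a smooth function $T_{j,\lambda}$ supported in $B_5$ such that
$$|\hat T_{j,\lambda}(\zeta)|\le CQe^{-4\omega(|\zeta-\lambda q_j|)},\qquad |T_{j,\lambda}|\le CQ\rho, \tag{1}$$
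and, for every ridge sum,
$$\Big|\int\Phi T_{j,\lambda}\Big|=\kappa(\lambda)\frac{|G_j(\lambda)|}{|\lambda|}. \tag{2}$$

*Proof.* Let $N$ be the fundamental solution of $-\nabla^2$. By the mean value property, $N-N*\psi_{1/d}$ is supported in $B_{1/d}$. Its Fourier transform is $(1-\hat\psi(\zeta/d))/|\zeta|^2$. Hence
$$M_j(\zeta)=P_j(\zeta)|\zeta|^{-2d}\kappa(|\zeta|)$$
is the Fourier transform of a distribution supported in $B_1$. Also, $|M_j|\le Q$.

Let $\chi_j$ be the convolution of $\psi$ with arclength on the segment $[-3,3]q_j$. Define $\hat T_{j,\lambda}(\zeta)=M_j(\zeta)\hat\chi_j(\zeta-\lambda q_j)$. The support claim and the first bound in (1) follow directly. The second follows by Fourier inversion, because $\rho\ge c$ on $B_5$.

For $i\ne j$, the multiplier $M_j$ vanishes on $\mathbb Rq_i$. Thus $T_{j,\lambda}$ annihilates constants and functions of $q_i\cdot x$. Its projection onto $q_j$ is $\varsigma*(\chi e^{i\lambda t})$, where $\chi=g*\mathbf 1_{[-3,3]}$ and $\varsigma=(\delta_0-g_{1/d})^{*d}$.

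The measure $\varsigma$ is even, has mass zero, and is supported in $[-1,1]$. Therefore $f_j*\varsigma$ is supported in $[-2,2]$, where $\chi=1$. We obtain $\int\Phi T_{j,\lambda}=\widehat{f_j*\varsigma}(-\lambda)$, which gives (2). ∎

We now choose orthonormal coordinates in which $\theta_j=|q_j\cdot e_n|$ satisfies
$$\sum_j\theta_j^{-1}\le CH\ell . \tag{3}$$
A uniformly random $e_n$ works with positive probability, because $\min_j\theta_j\ge c/H$ with probability at least $3/4$, while $\mathbb E\sum_j\min(\theta_j^{-1},H/c)\le CH\ell$. We call $e_n$ vertical.

We measure the size of a ridge sum by
$$S=\max\Big\{|I|,\ \sup_{j,\ \lambda\ne0}e^{-\sqrt{\theta_j|\lambda|}}\Big|\int\Phi T_{j,\lambda}\Big|\Big\},$$
which is finite by (2). The weight depends only on the vertical frequency $\theta_j|\lambda|$, which sampling on vertical lines preserves.

**Lemma 4 (Integration against a measure).** Let $K=C_1d\ell^3$, where $C_1$ is a sufficiently large constant. Then $|a_0|\le e^{\omega(K)}S$, and every complex measure $\sigma$ on $B_R$ satisfies
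$$\Big|\int\Phi\,d\sigma\Big|\le CS\sum_j\int e^{\sqrt{\theta_j|\lambda|}}\Big(1+e^{\omega(K)}\mathbf 1(|\lambda|\le K)\Big)|\hat\sigma(\lambda q_j)|\,d\lambda . \tag{4}$$

*Proof.* Put $\lambda_0=1/(2R+6)$. We first record a way to control low frequencies. Suppose that $v$ is smooth, is supported in $[-R-2,R+2]$, and satisfies $|\hat v(\lambda)|\le A(1+|\lambda|)e^{\sqrt{|\lambda|}}$ for $|\lambda|\ge\lambda_0$. Then
$$|\hat v(\lambda)|\le CA\quad\text{for }|\lambda|\le\lambda_0. \tag{5}$$
Indeed, $u=\hat v\hat g$ is bounded and has exponential type at most $R+3$. Bernstein's inequality gives $\|u\|_\infty\le CA+\lambda_0\|u'\|_\infty\le CA+\frac12\|u\|_\infty$. Since $\hat g\ge1/2$ on $[-\lambda_0,\lambda_0]$, (5) follows.

Because $1-\hat g(r)\ge c\min(r^2,1)$, we have $\kappa(\lambda)\ge e^{-Cd\ell}$ for $|\lambda|\ge\lambda_0$. Applying (2), and then (5) to $f_j'$, gives $|a_j|=|G_j(0)|\le e^{Cd\ell}S$.

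Define $v_j(t)=f_j(t)-a_j\int_{-\infty}^{t-R-1}g$. It equals $f_j$ on $[-R,R]$, is supported in $[-1,R+2]$, and satisfies
$$|\hat v_j(\lambda)|\le\big(|G_j(\lambda)|+|a_j|\hat g(\lambda)\big)/|\lambda| . \tag{6}$$
By (2), (5) and (6), $|\hat v_j(\lambda)|\le e^{Cd\ell}Se^{\sqrt{\theta_j|\lambda|}}$ for every $\lambda$. Fourier inversion in the identity $a_0=I-\sum_j\int v_j(q_j\cdot x)\rho(x)dx$ now gives $|a_0|\le e^{Cd\ell}S$.

Add $a_0\,g*\mathbf 1_{[-R-1,R+1]}$ to $v_1$. Then $\Phi=\sum_jv_j(q_j\cdot x)$ on $B_R$. Since $\omega(K)\ge C_1d\ell/4$, we can choose $C_1$ so that all the factors $e^{Cd\ell}$ above are at most $e^{\omega(K)}$.

For $|\lambda|\ge K$, we have $\kappa(\lambda)\ge1/2$ and $\hat g(\lambda)\le Ce^{-\omega(K)}$. In this range, (2) and (6) improve the bound to $|\hat v_j(\lambda)|\le CSe^{\sqrt{\theta_j|\lambda|}}$. Fourier inversion for each $v_j$ proves (4). ∎

## V. A Matching Trajectory

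The path has two parts. A few lattices of vertical lines control the frequencies up to $H^9$. Thin bundles of parallel segments control all higher frequencies.

For $\beta\ge2$ and $U\in O(n-1)$, the *comb* of scale $\beta$ is the measure
$$\mathsf m=(2\pi/\beta)^{n-1}\sum_{y\in(2\pi/\beta)U\mathbb Z^{n-1}}\delta_y\otimes dx_n .$$
Its dual lattice is $\Lambda=\beta U\mathbb Z^{n-1}\times\{0\}$. For smooth compactly supported $T$, Poisson summation gives
$$\widehat{T\mathsf m}(\zeta)=\sum_{k\in\Lambda}\hat T(\zeta-k). \tag{7}$$

**Lemma 5 (A small family of combs).** There is a family of at most $C\ell$ combs, with scales in $[K,CK]$, such that the following hold for all ridge sums.

(a) Every comb in the family satisfies $\big|\int\Phi\rho\,d\mathsf m-I\big|\le Q^{-2}S$.

(b) For every $j$ and $0<|\lambda|\le H^9$, some comb in the family satisfies
$$\Big|\int\Phi T_{j,\lambda}\,d\mathsf m-\int\Phi T_{j,\lambda}\,dx\Big|\le Q^{-2}Se^{\sqrt{\theta_j|\lambda|}} .$$

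*Proof.* Let $Z$ be the union of $B_{2K}$ and the $\ell^3$-neighborhoods of the lines $\mathbb Rq_i$. Call a comb *good for* $\xi$ if $\xi+k\notin Z$ for all $k\in\Lambda\setminus\{0\}$.

*Good combs are accurate.* Let $(T,\xi)$ be $(\rho,0)$ or $(T_{j,\lambda},\lambda q_j)$, and let $\mathsf m$ be good for $\xi$. Apply (4) to $\sigma=T\mathsf m-T\,dx$, with direction index $i$ and integration variable $\tau$. By (1) and (7),
$$|\hat\sigma(\tau q_i)|\le CQ\sum_{k\ne0}e^{-4\omega(|z|)},\qquad z=\tau q_i-\xi-k .$$
We use one factor $e^{-\omega(|z|)}$ for each of the following estimates.

- Since $k$ is horizontal, $\theta_i|\tau|\le|\xi_n|+|z|$. Thus $e^{\sqrt{\theta_i|\tau|}}e^{-\omega(|z|)}\le Ce^{\sqrt{|\xi_n|}}$.
- If $|\tau|\le K$, then $|z|\ge K$. Thus $e^{\omega(K)}e^{-\omega(|z|)}\le1$.
- We always have $|z|\ge\ell^3$. Thus $e^{-\omega(|z|)}\le e^{-\omega(\ell^3)}$.
- Writing $z=(z',z_n)$, we have $2\omega(|z|)\ge\omega(|z'|)+\omega(|z_n|)$. Summing over $k$ first gives $\int\sum_ke^{-\omega(|z|)}d\tau\le C/\theta_i$.

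Together with (3) and $\omega(\ell^3)/\ell^2\to\infty$, these yield
$$\Big|\int\Phi\,d\sigma\Big|\le CQH\ell\,e^{-\omega(\ell^3)}Se^{\sqrt{|\xi_n|}}\le Q^{-2}Se^{\sqrt{|\xi_n|}} .$$

*Few combs suffice.* Let $Z^+$ be the $1$-neighborhood of $Z$. Since $K\asymp\ell^5H^{1/(n-1)}$, each horizontal slice of $Z^+$ has $(n-1)$-dimensional volume at most
$$CK^{n-1}+C\ell^{3(n-1)}\sum_i\theta_i^{-1}\le CK^{n-1}.$$

Choose $U$ uniformly and, independently, $\beta$ uniformly in $[b,2b]$. For $m\in\mathbb Z^{n-1}\setminus\{0\}$, the vector $\beta Um$ has density at most $C|y|^{1-n}$, supported on $b|m|\le|y|\le2b|m|$. At any $y$, at most $C(|y|/b)^{n-1}$ of these densities are nonzero. Their sum is therefore at most $Cb^{1-n}$.

Take $b$ to be a large constant multiple of $K$. For each fixed $\xi$, the set $\xi+(\Lambda\setminus\{0\})$ then meets $Z^+$ with probability at most $1/4$. So, for any finite set of points $\xi$, some comb avoids $Z^+$ both for $0$ and for at least half of those points.

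Apply this repeatedly to the at most $3H^{10}$ points $mq_j$ with $m\in\mathbb Z$ and $|m|\le H^9$. After $C\ell$ steps, all of them are covered. Every $\lambda q_j$ in (b) lies within distance $1$ of such a point, so some chosen comb is good for it. ∎

**Lemma 6 (Bundles).** There are $nH$ segments in $B_R$, none orthogonal to any $q_j$, such that every ridge sum that is nonnegative on them satisfies
$$\|f_j\|_{L^1[-1,2]}\le e^{CH^3}S\quad\text{for all } j .$$

*Proof.* Choose an orthonormal basis $\mathcal U$ and a unit vector $w$, independently and uniformly. For $u\in\mathcal U$, put $\eta_i(u)=(q_i\cdot w)/(q_i\cdot u)$. For $i\ne j$, the vector $q_i/(q_i\cdot u)-q_j/(q_j\cdot u)$ has norm at least $\delta(q_i,q_j)\ge H^{-4}$. A union bound shows that, with probability $1-O(1/H)$,
$$|q_i\cdot u|\ge H^{-2},\qquad|\eta_i(u)-\eta_j(u)|\ge H^{-7}$$
for all $u\in\mathcal U$ and $i\ne j$. Fix such a choice, and take the segments
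$$\{mH^{-4}w+su:|s|\le2\sqrt n+3\},\qquad u\in\mathcal U,\quad m=0,\dots,H-1 .$$

On one segment, place the weight $g*\mathbf 1_{[-2\sqrt n-2,\,2\sqrt n+2]}(s)\,ds$. Its Fourier transform at $\lambda q_i$ has modulus at most $Ce^{-\omega(H^{-2}|\lambda|)}$. We use (4), substitute $|\lambda|=H^2r$, and apply the bounds $H\sqrt r\le H^3+r^{3/4}$, $\omega(r)\ge2r^{3/4}-C$, and $\omega(K)\le H^2$. Since $\Phi\ge0$ on the segment, this gives
$$\int_{|s|\le2\sqrt n+1}|\Phi(mH^{-4}w+su)|\,ds\le e^{CH^3}S. \tag{8}$$

Fix $j$, and choose $u\in\mathcal U$ with $|q_j\cdot u|\ge n^{-1/2}$. For $i\ne j$, put $y_i=H^{-4}(w-\eta_i(u)u)$ and $b_i=q_j\cdot y_i$. Then
$$q_i\cdot y_i=0,\qquad |b_i|\ge H^{-12},\qquad\sum_{i\ne j}H^{-4}(1+|\eta_i(u)|)\le1 .$$
Write $D_yv=v(\cdot+y)-v$. The operator $\prod_{i\ne j}D_{y_i}$ removes every term of $\Phi$ except the $j$th, so
$$\Big(\prod_{i\ne j}D_{y_i}\Phi\Big)(su)=h(s\,q_j\cdot u),\qquad h=\prod_{i\ne j}D_{b_i}f_j .$$
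The function $h$ is supported in $[-2,2]$. For $|s|\le2\sqrt n$, all $2^{H-1}$ evaluations of $\Phi$ on the left lie in the sets covered by (8). Hence $\|h\|_1\le2^He^{CH^3}S$.

Up to a sign and a translation, $h$ is obtained from $f_j$ by the operators $v\mapsto v-v(\cdot-|b_i|)$. Each preserves the property of vanishing on $(-\infty,-1]$. For such $v$ and $b>0$, telescoping gives
$$\|v\|_{L^1[-1,2]}\le(1+3/b)\,\|v-v(\cdot-b)\|_{L^1[-1,2]} .$$
Thus $\|f_j\|_{L^1[-1,2]}\le(4H^{12})^H\|h\|_1\le e^{CH^3}S$. ∎

We can now prove the main result.

**Theorem 1 (Exact matching).** Let $H$ be large and let $q_1,\dots,q_H$ be regular. There is a closed polygon in $B_R$, whose length and number of edges are at most $CH(\log H)^{5n-4}$, and a trajectory $\gamma$ traversing it once that matches $\mu$ along $q_1,\dots,q_H$. Moreover, $\nu_\gamma\ge(1-H^{-3})\rho\,\mathsf m_1$ for a comb $\mathsf m_1$ of scale at least $K$.

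*Proof.* Let $\Gamma$ consist of the segments of Lemma 6 and the intersections with $B_R$ of the lines of the combs in Lemma 5. The number of segments is at most
$$nH+C\ell K^{n-1}\le CH\ell^{5n-4}.$$
Join consecutive segments through generic points of $B_R$. This gives a closed polygon $\Pi\supset\Gamma$ of the stated size, with no edge orthogonal to any $q_j$.

Suppose that a ridge sum $\Phi$ is nonnegative on $\Gamma$. We claim that
$$S\le CQI. \tag{9}$$
Put $J=I+2Q^{-2}S$. By Lemma 5(a), every comb in the family satisfies
$$0\le\int\Phi\rho\,d\mathsf m\le I+Q^{-2}S .$$
In particular, $|I|\le J$.

For $0<|\lambda|\le H^9$, use the comb from Lemma 5(b). Since $|T_{j,\lambda}|\le CQ\rho$ and $\Phi\ge0$ on $\Gamma$,
$$e^{-\sqrt{\theta_j|\lambda|}}\Big|\int\Phi T_{j,\lambda}\Big|\le CQJ+Q^{-2}S .$$

For $|\lambda|>H^9$, integration by parts gives
$$|G_j(\lambda)|/|\lambda|\le|a_j|+\|f_j\|_{L^1[-1,1]}=\|f_j\|_{L^1[-1,2]}.$$
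By (3), $\theta_j\ge H^{-2}$. Hence (2) and Lemma 6 give
$$e^{-\sqrt{\theta_j|\lambda|}}\Big|\int\Phi T_{j,\lambda}\Big|\le e^{CH^3-H^{7/2}}S\le S/2 .$$
Altogether, $S\le CQ(I+2Q^{-2}S)+S/2$. Since $S$ is finite and $Q$ is large, (9) follows.

Let $\mathsf m_1$ be any comb in the family. By (9), $\int\Phi\rho\,d\mathsf m_1\le(1+C/Q)I$. Because no edge of $\Pi$ is orthogonal to a $q_j$, Lemmas 4 and 6 together with (9) give $|\int_\Pi\Phi\,ds|\le C_\Pi I$, where $C_\Pi$ does not depend on $\Phi$. We also have $C/Q\le H^{-3}/2$. For some $\tau>0$, the linear functional
$$\mathcal I(\Phi)=I-(1-H^{-3})\int\Phi\rho\,d\mathsf m_1-\tau\int_\Pi\Phi\,ds$$
is therefore nonnegative whenever $\Phi\ge0$ on $\Gamma$.

Applying this to $\pm\Phi$ shows that $\mathcal I$ depends only on $\Phi|_\Gamma$. It is thus a positive functional on a subspace of $C(\Gamma)$ that contains the constants. By the M. Riesz extension theorem and the Riesz representation theorem, it is integration against a positive measure $\nu'$ on $\Gamma$. The measure
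$$\nu=\nu'+(1-H^{-3})\rho\,\mathsf m_1+\tau\,ds|_\Pi$$
integrates every ridge sum as $\mu$ does. Taking $\Phi=1$ shows that it is a probability measure. Approximating indicators of half-lines by smooth steps shows that its CDFs are the required ones.

Finally, parametrize $\Pi$ by arclength on $[0,L]$ and lift $\nu$ to a probability measure on $[0,L]$ that dominates $\tau\,ds$. Its quantile function is nondecreasing and $1/\tau$-Lipschitz. Composing it with the parametrization gives a trajectory with occupation measure $\nu$. ∎

The trajectory spends almost all of its time on one ordinary sweep of parallel lines. The rest of the path removes the residual error.

Adding random directions extends any finite set of pairwise nonparallel directions to a regular set. Exact matching by a path of finite length is therefore possible along *every* finite set of directions.

**Corollary 1 (Discrete time).** Sample the trajectory of Theorem 1 at $x_t=\gamma(t/N)$, for $t=0,\dots,N-1$. The path through these points has length at most $H(\log H)^{5n}$, for every $N$. With the directions $q_j$ and any thresholds in $(-1,1)$, the loss computed by Algorithm 1 of [1] is at most $H(\log H)^{5n}/N$.

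*Proof.* Sampling does not increase length. The times at which $\gamma$ lies in a given half-space form at most one interval per edge. Each interval contributes an error of at most $1/N$ to the empirical frequency. ∎

For $n=2$, the discrete-time unicycle of [1] can follow these points from a suitable initial state, since its inputs are unconstrained.

## VI. A Lower Bound on the Length

From now on, we assume that $p$ attains its maximum at a point $x_*$ with $|x_*|<1$. This holds whenever the original threshold interval is wide enough. The lower bounds use only thresholds within a fixed distance of $q\cdot x_*$. In proving them, we may therefore translate and rescale so that $x_*=0$.

**Lemma 7 (A local test).** There are a ball $U=B_{r_0}$ with $r_0\le1/4$, constants $A,c_0>0$, an integer $k$, and an even real Schwartz function $w$ with $\operatorname{supp}\hat w\subset[-1,1]$, with the following properties. Put
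$$W_r(t)=r^{-2k-1}w(t/r),\qquad V_r(x)=\mathbb E_qW_r(q\cdot x).$$
Then $V_r\le0$ outside $B_{Ar}$, and $V_r*\mu\ge c_0$ on $U$ for all small $r$.

*Proof.* Let $k=\lfloor n/2\rfloor$, and let $\mathcal L$ be the Fourier multiplier $|\zeta|^{2k+1-n}$. For odd $n$ it is the identity. For even $n$,
$$\mathcal Lu(x)=c_n\,\mathrm{p.v.}\!\int\frac{u(x)-u(y)}{|x-y|^{n+1}}\,dy,\qquad c_n>0 .$$
In both cases $\mathcal Lp(0)>0$, so $\mathcal Lp\ge2c_0$ on some ball $U$.

Take a nonzero real radial Schwartz function $\phi$ with spectrum in $B_{1/2}$. For large $a$, a positive multiple $\Psi$ of $(a^2-|x|^2)\phi^2$ has integral one. Then $\mathcal L\Psi\le0$ outside some ball $B_A$. This is immediate for odd $n$. For even $n$, the integral formula gives $|x|^{n+1}\mathcal L\Psi(x)\to-c_n$.

Fourier inversion in polar coordinates gives $\mathcal L\Psi(x)=\mathbb E_qw(q\cdot x)$, where $\hat w(\lambda)$ is a constant multiple of $\lambda^{2k}\hat\Psi(\lambda e_1)$. Hence $V_r=\mathcal L(\Psi_r)$, and $V_r*\mu=\Psi_r*\mathcal Lp$ tends uniformly to $\mathcal Lp$. ∎

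Let $\sigma$ be a difference of two probability measures, and let $y\in U$. Integration by parts and the rapid decay of $w'$ give
$$\int W_r\big(q\cdot(x-y)\big)\,d\sigma(x)=-\int_{-1}^1W_r'(t-q\cdot y)F_\sigma^q(t)\,dt+O(r). \tag{10}$$

**Theorem 2 (Necessary length).** Fix $R'>0$. Suppose that every unit vector lies within angle $\varepsilon$ of some $\pm q_j$, where $\varepsilon$ is small in terms of $n,\mu,R'$. Then every trajectory in $B_{R'}$ that matches $\mu$ along these directions has length at least $c\varepsilon^{1-n}$, where $c=c(n,\mu,R')>0$.

*Proof.* Constants in this proof may depend on $R'$. Let $\nu$ be the occupation measure, fix $y\in U$, and set
$$h(q)=\int W_r\big(q\cdot(x-y)\big)\,d(\nu-\rho)(x).$$
By (10) and evenness, $|h(\pm q_j)|\le Cr$.

The derivatives of $w$ of all orders are bounded by one constant, and its argument here has modulus at most $C/r$. Replace $w$ by its Taylor polynomial of degree $m=\lceil C_2/r\rceil$, with $C_2$ large. This shows that $h$ lies within $Cr$ of a polynomial $P(q)$ of degree at most $m$, uniformly on the sphere.

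Bernstein's inequality on great circles gives $\|P\|_\infty\le Cr+m\varepsilon\|P\|_\infty$. Choose $r=4C_2\varepsilon$, so that $m\varepsilon\le1/2$. Then $\|h\|_\infty\le Cr$. Averaging over $q$ and applying (10) to $\rho-\mu$ gives
$$V_r*\nu(y)\ge c_0-Cr>0 .$$
By Lemma 7, the trajectory passes within distance $Ar$ of every $y\in U$. It therefore visits at least $cr^{-n}$ points that are pairwise $Ar$ apart. Its length is at least $cr^{1-n}$. ∎

**Corollary 2 (The cost of zero loss).** Draw $H$ directions independently and uniformly, and fix $R'\ge R$. Let $L_H$ be the infimum of the lengths of matching trajectories in $B_{R'}$. With probability $1-O(H^{-2})$,
$$c(n,\mu,R')\,\frac H{\log H}\le L_H\le H(\log H)^{5n}.$$

*Proof.* The upper bound is Theorem 1. For the lower bound, take $\varepsilon=C(\ell/H)^{1/(n-1)}$ with $C$ large. A fixed cap of radius $\varepsilon/2$ contains no direction with probability at most $H^{-3}$. A union bound over an $\varepsilon/2$-net, which has $O(H)$ points, verifies the hypothesis of Theorem 2. ∎

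For evenly spread directions, meaning $\varepsilon=O(H^{-1/(n-1)})$, the lower bound improves to $cH$.

## VII. The Distance over All Directions

If directions are redrawn, the relevant quantity is the expected loss. We consider two versions of the distance of [1], restricted to our threshold interval:
$$\Delta_1(\nu,\mu)=\mathbb E_q\,\frac12\int_{-1}^1|F_\nu^q-F_\mu^q|\,dt,\qquad\Delta_\infty(\nu,\mu)=\mathbb E_q\sup_{|t|<1}|F_\nu^q-F_\mu^q| .$$
Clearly $\Delta_1\le\Delta_\infty$.

**Theorem 3 (Optimal rate).** For $\Delta\in\{\Delta_1,\Delta_\infty\}$ and all large $L$,
$$cL^{-n/(n-1)}\le\inf_{\operatorname{length}(\gamma)\le L}\Delta(\nu_\gamma,\mu)\le CL^{-n/(n-1)} .$$
The trajectories need not be confined to a ball.

*Proof.* *Upper bound.* Let $\mathsf m$ be a comb of large scale $\beta$. By (7), the mass $M$ of $\rho\mathsf m$ is $1+O(\beta^{-n})$, and $\sigma=\rho\mathsf m-M\rho$ satisfies
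$$\hat\sigma(\zeta)=\sum_{k\in\Lambda\setminus\{0\}}h_k(\zeta),\qquad h_k(\zeta)=\hat\rho(\zeta-k)-\hat\rho(-k)\hat\rho(\zeta).$$
For $|\zeta|\le1$, we have $|h_k(\zeta)|\le C|\zeta||k|^{-n}$. For $|\zeta|\ge1$, we have $|k|\le|\zeta|(1+|\zeta-k|)$. Since $\hat\rho$ is a Schwartz function, it follows that $\int|h_k(\zeta)||\zeta|^{-n}d\zeta\le C|k|^{-n}$.

Fourier inversion and polar coordinates now give
$$\mathbb E_q\|F_\sigma^q\|_\infty\le\mathbb E_q\int\frac{|\hat\sigma(\lambda q)|}{|\lambda|}\,d\lambda\le C\sum_{k\in\Lambda\setminus\{0\}}|k|^{-n}\le C\beta^{-n}.$$
The sum converges because $\Lambda$ has rank $n-1$. By Lemma 1,
$$\Delta_\infty(\rho\mathsf m/M,\mu)\le C\beta^{-n}. \tag{11}$$
Join the $O(\beta^{n-1})$ chords in $B_R$ into a polygon. Mix in its normalized arclength with weight $\beta^{-n}$, and parametrize as in Theorem 1. Taking $\beta=cL^{1/(n-1)}$ proves the upper bound.

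*Lower bound.* Let $\nu=\nu_\gamma$ and $\Delta_1=\Delta_1(\nu,\mu)$. First use Lemma 7 and (10) at $y=0$, with a fixed scale small enough that $Ar\le r_0$ and the error in (10) is at most $c_0/2$. This gives
$$c_0/2\le C\nu(U)+C\Delta_1. \tag{12}$$

Now let $0<r\le1/8$, and let $E$ be the $r$-neighborhood of the part of the path in $U$. Its volume satisfies $|E|\le CLr^{n-1}$. The function $\phi=\psi_r*\mathbf 1_E$ is nonnegative, equals one on that part of the path, and has integral $|E|$.

Let $\pi_q$ be the density of the projection of $\mathbf 1_E\,dx$ onto $q$. Fourier inversion in polar coordinates gives
$$\phi(x)=\mathbb E_q\phi_q(q\cdot x),\qquad\phi_q=c_n'\,(|\partial|^{n-1}g_r)*\pi_q .$$
The function $|\partial|^{n-1}g'$ is, up to sign, $g^{(n)}$ or its Hilbert transform. Hence $\big||\partial|^{n-1}g_r'(t)\big|\le C(r+|t|)^{-n-1}$. The density $\pi_q$ is bounded by $C$, is supported in $[-1/2,1/2]$, and has mass $|E|$. Therefore $|\phi_q'|\le Cr^{-n}$ everywhere, and $|\phi_q'(t)|\le C|E||t|^{-n-1}$ for $|t|\ge1$.

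Integration by parts now yields
$$\nu(U)\le\int\phi\,d\mu+\int\phi\,d(\nu-\mu)\le CLr^{n-1}+Cr^{-n}\Delta_1 .$$
Substitute this into (12), and take $r$ to be a small constant multiple of $L^{-1/(n-1)}$. ∎

**Corollary 3 (Exact matching at a nearly optimal distance).** The trajectory of Theorem 1 satisfies $\Delta_\infty(\nu_\gamma,\mu)\le H^{-n/(n-1)}$. This is within a power of $\log H$ of the best value among all trajectories of the same length.

*Proof.* By the last assertion of Theorem 1, $\nu_\gamma$ is within $C(H^{-3}+K^{-n})$ of the normalized measure $\rho\mathsf m_1$ in total variation. By (11), $\Delta_\infty(\nu_\gamma,\mu)\le C(H^{-3}+K^{-n})\le H^{-n/(n-1)}$ for large $H$. Theorem 3 gives the comparison. ∎

## VIII. Conclusion

For Gaussian mixture targets, a path of finite length can drive the sliced CDF loss on a fixed set of directions exactly to zero. For $H$ random directions in a bounded workspace, the required length is $H$ up to logarithms, however many thresholds are used. The same path is nearly optimal for the distance over all directions.

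Three questions remain. We have not determined the exact power of the logarithm in Corollary 2. The speed profile comes from a duality argument, and we have no useful bound on its maximum. Finally, our proof does not decide whether nearly linear length can match a compactly supported target, such as the uniform law on a ball, at every real threshold.
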